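\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{CondR}{Condition (R)}
\numberwithin{equation}{section}

\begin{document}
\title{Occurrence of gap on large sets of end points for one-dimensional autonomous functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Given a Borel Lagrangian $L:\R^n\times\R^n\to[0,+\infty]$, we study the set of points $b$ for which the Lavrentiev phenomenon occurs in the problem
\[
\min F(y)=\int_0^1L(y,y')\,dt:\quad y\in W^{1,1},\quad y(0)=0,\quad y(1)=b.
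\]
We assume conditions known to exclude the phenomenon when $y(1)$ is free: that of Cerf and Mariconda if $n=1$, and that of Alberti and Serra Cassano if $n\ge2$. For $n=1$ the set has at most two points. For $n\ge2$ we construct an extended valued, lower semicontinuous Lagrangian, convex and superlinear in the velocity, for which it fills $\R^n$ up to a set of arbitrarily small measure. For $n\ge2$ and $\Theta$ convex and superlinear, the bound $L(y,v)\ge\Theta(|v|)$ forces the set to be negligible if and only if $\int^\infty s^{-n}\log\Theta(s)\,ds=+\infty$.
\end{abstract}

\section{Introduction}

Let $L:\R^n\times\R^n\to[0,+\infty]$ be Borel, and suppose that we wish to minimize
\[
F(y)=\int_0^1L(y(t),y'(t))\,dt
\]
over the absolutely continuous curves issuing from the origin, with a final point that is either free or prescribed. The Lavrentiev phenomenon occurs if the infimum goes up when only Lipschitz curves are admitted.

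With a free final point, little is needed to exclude it. Alberti and Serra Cassano \cite[Theorem 2.4]{ASC} showed that the following condition is sufficient:
\begin{equation}\tag{B}
\forall R>0\quad\exists r>0\qquad \sup\{L(y,v):\ |y|\le R,\ |v|\le r\}<+\infty .
\end{equation}
For $n=1$, Cerf and Mariconda \cite{CM} replaced (B) by a weaker condition.

\begin{CondR}
There are locally Lipschitz functions $\rho^-<0<\rho^+$ on $\R$ such that both functions $z\mapsto L(z,\rho^\pm(z))$ are locally bounded.
\end{CondR}

Neither theorem extends as it stands to a prescribed final point $b$. In an example due to Alberti, presented in \cite[\S3.2]{M1}, a scalar Lagrangian imposes a speed limit depending on the position. It satisfies (B), but the only curve of finite energy that reaches $b=1$ in time has unbounded speed. The positive results for two end points assume more: for instance that $L$ is real valued, continuous and convex in $v$ \cite{CFM}, that it is bounded on bounded sets \cite{M1}, or that, besides satisfying local bounds, it is radially convex and blows up at the boundary of its domain \cite{M2}. We refer to \cite{CM2} for an exposition.

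These works either exclude the phenomenon or exhibit it at one final point. To see how far the one end point theorems can be pushed, we ask how large the set of bad final points can be under (R) or (B). We know of no earlier study of this set.

In the scalar case the theorem of Cerf and Mariconda survives almost intact. Under (R), only the two extreme reachable points can be bad (Theorem~\ref{thm:scalar}), and both may be.

Our main result is an example showing that nothing of the kind holds for $n\ge2$ (Theorem~\ref{thm:example}). Its Lagrangian may be taken to be $|v|^2$ subject to a constraint $a(y)|v|\le1$, with $a$ continuous. For every $b\in\R^n$ outside a set of measure less than $\varepsilon$, the problem has a minimizer of finite energy, while all its Lipschitz competitors have infinite energy.

The integrand $|v|^2$ can be replaced by a convex superlinear $\Theta(|v|)$ unless
\begin{equation}\tag{D}
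\int_1^{+\infty}\frac{\log^+\Theta(s)}{s^n}\,ds=+\infty .
\end{equation}
This restriction is exact: if (B) and (D) hold and $L(y,v)\ge\Theta(|v|)$, then almost every final point is good (Theorem~\ref{thm:null}). Thus polynomial growth never gives an almost everywhere theorem for $n\ge2$, and the growth $\exp(|v|^\alpha)$ gives one precisely when $\alpha\ge n-1$.

\section{The functional, the gap set and the growth}

\subsection{The functional and the gap set}

An \emph{arc} of \emph{duration} $T$ is an absolutely continuous map $y:[0,T]\to\R^n$. Its \emph{energy} is $F(y)=\int_0^TL(y,y')\,dt$. For $b\in\R^n$ we consider
\begin{equation}\tag{P$_b$}
\min F(y),\qquad y\in W^{1,1}([0,1],\R^n),\quad y(0)=0,\quad y(1)=b .
\end{equation}
We write $V(b)$ for the infimum of (P$_b$), and $V_\infty(b)$ for the infimum over its Lipschitz competitors. The Lebesgue measure of a set $A$ is denoted by $|A|$, and $c_n,C_n$ are positive constants that depend only on $n$.

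\begin{definition}[Gap set]
The \emph{reachable set} and the \emph{gap set} of $L$ are
\[
\mathcal R(L)=\{b:\ V(b)<+\infty\},\qquad G(L)=\{b:\ V(b)<V_\infty(b)\}.
\]
\end{definition}

\subsection{The growth}

\begin{definition}[Growth function]
A \emph{growth function} is a convex function $\Theta:[0,+\infty[\,\to[0,+\infty[$ with $\Theta(0)=0$ and $\Theta(s)/s\to+\infty$ as $s\to+\infty$. For $s>0$ and $t\ge1$ we put
\[
\Psi(s)=\frac{\Theta(s)}s,\qquad S(t)=\max\big(\{1\}\cup\{s\ge1:\ \Psi(s)\le t\}\big).
\]
\end{definition}

Both $\Psi$ and $S$ are non-decreasing and tend to $+\infty$. Moreover $\Psi(S(t))\le t$ for large $t$.

\begin{lemma}\label{lem:D}
Let $n\ge2$ and $q>1$. Then
\[
{\rm(D)}\iff\int_1^{+\infty}S(t)^{1-n}\,\frac{dt}t=+\infty
\iff\sum_{m\ge0}S(q^m)^{1-n}=+\infty .
\]
\end{lemma}

\begin{proof}
For $s>1$, the inequalities $s>S(t)$ and $\Psi(s)>t$ are equivalent. Since $S(t)^{1-n}=(n-1)\int_{S(t)}^\infty s^{-n}\,ds$, Fubini's theorem gives
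\[
\int_1^{+\infty}S(t)^{1-n}\,\frac{dt}t=(n-1)\int_1^{+\infty}\frac{\log^+\Psi(s)}{s^n}\,ds .
\]
The functions $\log^+\Psi$ and $\log^+\Theta$ differ by at most $\log s$, which proves the first equivalence. The second follows from the monotonicity of $S$.
\end{proof}

\section{Occurrence of the Lavrentiev phenomenon for (P$_b$)}

\subsection{An infinite gap}

Given a growth function $\Theta$ and a continuous function $a:\R^n\to[0,+\infty[$, let
\[
L_a(y,v)=\begin{cases}\Theta(|v|)&\text{if }a(y)|v|\le1,\\ +\infty&\text{otherwise.}\end{cases}
\]
This Lagrangian satisfies (B). It is lower semicontinuous, convex in $v$ and bounded below by $\Theta(|v|)$. By Tonelli's existence theorem, (P$_b$) has a minimizer whenever $V(b)<+\infty$.

\begin{theorem}[\textbf{Occurrence on a large set}]\label{thm:example}
Let $n\ge2$, let $\Theta$ be a growth function and let $\varepsilon>0$. There are a continuous function $a:\R^n\to[0,+\infty[$ and a closed set $K\subset\R^n$ such that:
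\begin{enumerate}
\item for the Lagrangian $L_a$, every $b\in K$ satisfies $V(b)<+\infty=V_\infty(b)$;
\item $K$ has Hausdorff dimension $n$;
\item if (D) fails, then $|\R^n\setminus K|<\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under (B), $V_\infty$ is finite near the origin, so a set with property 1 cannot have a negligible complement. We do not know whether $G(L)$, which also counts finite gaps, can have a negligible complement under (B).
\end{remark}

We borrow from Alberti's example the idea of a speed limit that leaves no time to spare. The difficulty is to leave no time to spare at all the points of $K$ at once. We reach these points along a pruned version of the classical H-tree, and we prescribe the remaining time $u$ on the tree. We then extend $u$ to a $C^1$ function on $\R^n$, in the spirit of Whitney's example \cite{W}. The choice $a=|\nabla u|$ rules out every shortcut.

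We use Whitney's extension theorem in the following form \cite[\S6.5]{EG}. Let $X\subset\R^n$ be closed, and let $u:X\to\R$ and $P:X\to\R^n$ be continuous. Suppose that, for every $z\in X$,
\begin{equation}\label{eq:W}
u(x')-u(x)-P(x)\cdot(x'-x)=o(|x'-x|)\quad\text{as }x,x'\to z\text{ in }X.
\end{equation}
Then $u$ has an extension in $C^1(\R^n)$ with $\nabla u=P$ on $X$.

The next lemma provides the speed limit along one edge of the tree.

\begin{lemma}\label{lem:edge}
Let $d,\tau>0$. There is a continuous function $g:[0,d]\to[0,2\tau/d]$, vanishing exactly at $0$ and $d$, such that
\[
\int_0^dg=\tau,\qquad\int_0^d\Psi(1/g)\le d\,\big(\Psi(d/\tau)+1\big).
\]
\end{lemma}

\begin{proof}
Put $s=d/\tau$. Choose $d/4\ge\delta_1>\delta_2>\cdots$ tending to $0$, with $2\delta_k\Psi(s+k)\le2^{-k}d$. Define $\sigma$ on $]0,d[$ to be symmetric about $d/2$, equal to $s$ on $[\delta_1,d/2]$, and affine on each $[\delta_{k+1},\delta_k]$ with $\sigma(\delta_k)=s+k-1$. Then
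\[
\int_0^d\Psi(\sigma)\le d\,\Psi(s)+d,\qquad\frac\tau2\le\int_0^d\frac1\sigma\le\tau .
\]
Take $g=\kappa/\sigma$, where $\kappa\in[1,2]$ is chosen so that $\int g=\tau$.
\end{proof}

The inverse of $\xi\mapsto\int_0^\xi g$ is an arc $\xi(t)$ of duration $\tau$, which crosses $[0,d]$ with speed $1/g(\xi)$. A change of variable gives
\begin{equation}\label{eq:edge}
\int_0^\tau\Theta(\xi')\,dt=\int_0^d\Psi(1/g)\le d\,\big(\Psi(d/\tau)+1\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Step 1: the tree.}
The \emph{boxes} of generation $0$ are the cubes
\[
Q=z+[-\tfrac12,\tfrac12]^{n-1}\times[0,1],\qquad z\in\Z^n .
\]
A box $H$ of generation $m$, with center $c_H$, is cut into two closed boxes of generation $m+1$, its \emph{children}. The cut is made by the hyperplane through $c_H$ orthogonal to $e_{i(m)}$, where $i(m)=1+(m\bmod n)$. The \emph{bar} $J_H$ is the segment joining the centers of the two children. Put
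\[
\ell_m=2^{-\lfloor m/n\rfloor},\qquad\text{so that}\quad 2^{-m/n}\le\ell_m\le2\cdot2^{-m/n}.
\]
The sides of $H$ and of its children have length $\ell_m$ or $\ell_m/2$. The bar $J_H$ lies in the interior of $H$. It has midpoint $c_H$, direction $e_{i(m)}$ and length $\ell_m/2$, and its ends belong to $(\ell_m/4)\Z^n$. The bars have two properties.
\begin{itemize}
\item[(T1)] Two distinct bars meet only if one box is a child of the other. They are then orthogonal, and they meet at the center of the child.
\item[(T2)] Two disjoint bars of generations at most $m$ are at distance at least $\ell_m/4$.
\end{itemize}
For (T1), note that two boxes are nested or have disjoint interiors. As $i(m+1)\ne i(m)$, the bar $J_H$ lies in the hyperplane that cuts both children of $H$, so it misses the interiors of the grandchildren. Property (T2) holds because both bars are parallel to coordinate axes and have their ends in $(\ell_m/4)\Z^n$.

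We connect the centers $c_Q$ to the origin by the set
\[
\Gamma=\bigcup_{i=1}^n\Z^{i-1}\times\R\times\{0\}^{n-i}.
\]
At each point of $\Gamma$ we have $x_n=0$ or $x_1\in\Z$, so $\Gamma$ meets the bars only at the points $c_Q$. The points of $\frac12\Z^n$ divide $\Gamma$ into segments of length $1/2$. These segments and the halves of the bars are called \emph{edges}. Two distinct edges can meet only at a common end, and there they form an angle $\pi/2$ or $\pi$.

\medskip\noindent
\emph{Step 2: the set $K$.}
Let $s_m=S(2^{m/(2n)})$. If (D) holds, put $\omega_m=1$. If (D) fails, then $\sum s_m^{1-n}<+\infty$ by Lemma~\ref{lem:D}, and we define $\omega_m>0$ by
\[
\omega_m^{n-1}=\min\Big\{1,\ s_m^{1-n}\Big(\sum_{j\ge m}s_j^{1-n}\Big)^{-1/2}\Big\}.
\]
In the second case $\sum\omega_m^{n-1}<+\infty$. In both cases
\begin{equation}\label{eq:omega}
0<\omega_m\le1,\qquad\omega_ms_m\to+\infty .
\end{equation}
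Choose numbers $\eta_Q\in\,]0,1[$ with $\sum_Q\eta_Q<+\infty$. Let $K_Q$ be the compact set of points $b\in Q$ such that $\dist(b,\Gamma\cup\partial Q)\ge\eta_Q$ and
\begin{equation}\label{eq:K}
\dist(b,J_H)\ge\eta_Q\,\omega_m\ell_m
\end{equation}
for every $m$ and every box $H\subset Q$ of generation $m$. The set $K=\bigcup_QK_Q$ is closed and meets no edge.

Each cube contains $2^m\le2^n\ell_m^{-n}$ boxes of generation $m$. For each of them, \eqref{eq:K} removes a volume at most $C_n(\eta_Q\omega_m)^{n-1}\ell_m^n$. Hence
\[
|\R^n\setminus K|\le C_n\Big(1+\sum_m\omega_m^{n-1}\Big)\sum_Q\eta_Q .
\]
When (D) fails, we obtain property 3 by taking $\sum\eta_Q$ small.

For property 2, let $N\ge2$ and let $Y_N\subset[0,1]$ consist of the numbers whose digits in base $2^N$ all differ from $0$ and $2^N-1$. If $x\in Y_N$, then $\dist(2^{Nk}x,\Z)\ge2^{-N}$ for all $k\ge0$. It follows that
\[
\dist(x,2^{-j}\Z)\ge4^{-N}2^{-j}\qquad\text{for all }j\ge0 .
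\]
A bar of generation $m$ lies in a hyperplane $\{x_i=c\}$ with $c\in(\ell_m/4)\Z$. The set $\Gamma\cup\partial Q$ is covered by such hyperplanes with $c\in\frac12\Z$. Thus, if $\eta_Q\le4^{-N-1}$, the translation taking $[0,1]^n$ to $Q$ takes $Y_N^n$ into $K_Q$. The self-similar set $Y_N^n$ has dimension $n\log(2^N-2)/\log2^N$. Since $\inf_Q\eta_Q=0$, property 2 follows.

\medskip\noindent
\emph{Step 3: the remaining time.}
Call a box \emph{active} if it meets $K$, and set
\[
X=K\cup\Gamma\cup\bigcup_{H\text{ active}}J_H .
\]
An active box of generation $m$ lies within distance $\sqrt n\,\ell_m$ of $K$. Hence $X$ is closed, and near any point of $X\setminus K$ it coincides with a finite union of edges.

Let $A=(1-2^{-1/n})^{-1}$ and $h_m=2^{-m/n}\min\{1/2,\,A/s_m\}$ for $m\ge1$. Then $h_{m+1}\le2^{-1/n}h_m$, so that
\begin{equation}\label{eq:h}
h_m-h_{m+1}\ge h_m/A=2^{-m/n}/s_m\qquad\text{for large }m .
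\end{equation}
By \eqref{eq:omega} we also have
\begin{equation}\label{eq:theta}
\theta_N:=\sup_{m\ge N}\frac{h_m}{\omega_m\ell_m}\le\sup_{m\ge N}\frac A{\omega_ms_m}\longrightarrow0\quad\text{as }N\to+\infty .
\end{equation}
Writing $|x|_1=\sum|x_i|$, we define $u$ at the ends of the edges by
\[
u(x)=\begin{cases}\dfrac12+\dfrac1{2(1+|x|_1)}&\text{if }x\in\Gamma\cap\frac12\Z^n,\\[2mm]
h_m&\text{if $x$ is the center of a box of generation }m\ge1 .\end{cases}
\]
In particular $u(0)=1$. Each edge in $X$ can be written $[p,q]$ with $u(p)>u(q)$. Take $g$ from Lemma~\ref{lem:edge} with $d=|q-p|$ and $\tau=u(p)-u(q)$. With $e=(q-p)/d$, put
\[
u(p+\xi e)=u(p)-\int_0^\xi g,\qquad P(p+\xi e)=-g(\xi)\,e\qquad(0\le\xi\le d).
\]
These definitions agree at common ends, where $P=0$. On $K$ we set $u=0$ and $P=0$. On a bar of generation $m\ge1$ contained in $X$, we have
\begin{equation}\label{eq:bar}
0<u\le h_m,\qquad|P|\le8h_m/\ell_m .
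\end{equation}

\medskip\noindent
\emph{Step 4: the extension.}
We check that $u$ and $P$ are continuous and satisfy \eqref{eq:W} at each $z\in X$.

If $z$ is interior to an edge, this follows from the continuity of $g$. Suppose that $z$ is an end of an edge. Two points $x,x'\in X$ near $z$ are joined, along the edges issuing from $z$, by a path of length at most $\sqrt2|x-x'|$. The slope of $u$ along this path has modulus $|P|$, which tends to $0$ at $z$. Thus $u(x')-u(x)$ and $P(x)\cdot(x'-x)$ are both $o(|x'-x|)$.

Now let $z\in K_Q$ and $N\ge1$. Choose a neighborhood $U$ of $z$, interior to $Q$, which misses $\Gamma$ and all the bars of generation less than $N$. By \eqref{eq:bar}, $|P|\le8\theta_N$ on $X\cap U$. We claim that
\begin{equation}\label{eq:flat}
|u(x)-u(x')|\le C_n\,\eta_Q^{-1}\theta_N\,|x-x'|\qquad\text{for }x,x'\in X\cap U .
\end{equation}
This is trivial if both points belong to $K$. Up to exchanging $x$ and $x'$, three cases remain.
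\begin{itemize}
\item The point $x$ is in $K$, and $x'$ is on a bar of generation $j$. Then $|u(x)-u(x')|\le h_j\le\theta_N\omega_j\ell_j$, and \eqref{eq:K} gives \eqref{eq:flat}.
\item The points lie on one bar, or on two bars that meet. By (T1) they are joined within these bars by a path of length at most $\sqrt2|x-x'|$. On this path $|P|\le8\theta_N$, and \eqref{eq:flat} follows.
\item The points $x,x'$ lie on disjoint bars $J_H,J_{H'}$ of generations $m\ge j$. Since $H$ is active, it contains a point $b\in K_Q$. By \eqref{eq:K} and (T2),
\[
\eta_Q\omega_j\ell_j\le|b-x'|\le\sqrt n\,\ell_m+|x-x'|\le(4\sqrt n+1)|x-x'| .
\]
Again $|u(x)-u(x')|\le h_j\le\theta_N\omega_j\ell_j$, and \eqref{eq:flat} follows.
\end{itemize}
Since $N$ is arbitrary, \eqref{eq:theta} gives continuity and \eqref{eq:W} at $z$.

We may therefore extend $u$ to a function in $C^1(\R^n)$ with $\nabla u=P$ on $X$. We set $a=|\nabla u|$.

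\medskip\noindent
\emph{Step 5: an arc of finite energy.}
Let $b\in K_Q$, and choose boxes $Q=H_0\supset H_1\supset\cdots$ of successive generations containing $b$. They are all active. Go from $0$ to $c_Q$ along $\Gamma$, adjusting the coordinates one after the other, and then follow the edges $[c_{H_m},c_{H_{m+1}}]$. This path has finite length and converges to $b$. Along it, $u$ decreases from $1$ to $0$.

Crossing each edge with speed $1/g$ gives an arc $y_b$ of duration $1$ from $0$ to $b$, with $a(y_b)|y_b'|=1$ a.e. For the edge $[c_{H_m},c_{H_{m+1}}]$ with $m$ large, we have $d=\ell_m/4$, and $d/\tau\le s_m$ by \eqref{eq:h}. By \eqref{eq:edge}, its contribution to the energy is at most
\[
\tfrac14\ell_m\big(\Psi(s_m)+1\big)\le2^{-m/n}\big(2^{m/(2n)}+1\big).
\]
This is summable. Hence $F(y_b)$ is finite, with a bound that is uniform over $b\in K_Q$.

\medskip\noindent
\emph{Step 6: no Lipschitz arc has finite energy.}
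Let $b\in K$, and let $y$ be any competitor for (P$_b$) with $a(y)|y'|\le1$ a.e. Then
\begin{equation}\label{eq:calib}
1=u(0)-u(b)\le\int_0^1a(y)|y'|\,dt\le1 ,
\end{equation}
so $a(y)|y'|=1$ a.e. But $a(y(t))\to a(b)=0$ as $t\to1$. Therefore $y'$ is not essentially bounded. This proves property 1.
\end{proof}

\begin{remark}\label{rem:two}
For $n=1$, take $g$ from Lemma~\ref{lem:edge} with $d=\tau=1$. Let $a(x)=g(|x|)$ on $[-1,1]$ and $a=0$ elsewhere. Then $L_a$ satisfies (R) with $\rho^\pm=\pm1/2$. Estimate \eqref{eq:edge} and Step 6, with $u(x)=1-\int_0^{|x|}a$, show that both $1$ and $-1$ belong to $G(L_a)$. This is a symmetric and superlinear form of Alberti's example.
\end{remark}

\subsection{A finite gap}

The size of the gap set does not depend on a lack of Lipschitz competitors. We can replace the speed limit by a penalty which is finite outside $X$.

\begin{proposition}\label{prop:finite}
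Let $n$, $\Theta$ and $K$ be as in the proof of Theorem~\ref{thm:example}, and let $R>0$. There is a lower semicontinuous Lagrangian $L(y,v)\ge\Theta(|v|)$, convex in $v$ and satisfying (B), such that $V_\infty$ is finite on all of $\R^n$ and
\[
V_\infty(b)\ge V(b)+1\qquad\text{for every }b\in K\text{ with }|b|\le R .
\]
\end{proposition}

\begin{proof}
By Step 5, there is $N\ge1$ such that $F(y_b)\le N-1$ for all these points $b$. Let $\Delta=\dist(\cdot,X)$ and $\tilde a=a+\Delta$. Define
\[
L(y,v)=\Theta(|v|)+N\,\frac{(\tilde a(y)|v|-1)^+}{\Delta(y)^2},
\]
with $0/0=0$ and $c/0=+\infty$ for $c>0$. Replacing $\Delta^2$ by $\Delta^2+1/k$ exhibits $L$ as a supremum of continuous functions that are convex in $v$. Condition (B) holds because $\tilde a$ is continuous. The arcs $y_b$ keep the same energy, so $V(b)\le N-1$.

Let $b\in K$, and let $y$ be a Lipschitz competitor of finite energy. By Step 6 it cannot remain in $X$, so $\mu=\max_t\Delta(y(t))>0$. The function $\Delta(y)^2/2$ goes from $0$ to $\mu^2/2$ and back, whence $\int_0^1\Delta(y)|y'|\ge\mu^2$. Adding the first inequality of \eqref{eq:calib}, which holds for every competitor, we get
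\[
\int_0^1(\tilde a(y)|y'|-1)^+\,dt\ge\mu^2 .
\]
Hence $F(y)\ge N$, and so $V_\infty(b)\ge N$.

Finally let $b\in\R^n$ be arbitrary. Choose $r\in\,]0,1]$ such that $r\tilde a\le1$ on the unit balls around $0$ and $b$. Choose a box, active or not, whose center $c$ satisfies $|c-b|<r/6$. Let $\Pi$ be a path from $0$ to $c$ made of finitely many edges. It misses $K$, so near $\Pi$ the set $X$ consists of finitely many edges. We can thus find $\zeta$ with $|\zeta|<r/6$ such that $\Pi+\zeta$ meets $X$ at finitely many points.

Travel along $\Pi+\zeta$ with a constant speed that respects $\tilde a|v|\le1$ in very small neighborhoods of these points, and with a large constant speed elsewhere. This can be done with finite energy in a time less than $1/3$. Share the remaining time equally between uniform straight motions from $0$ to $\zeta$ and from $c+\zeta$ to $b$. Their speeds are at most $r$. The resulting competitor is Lipschitz and has finite energy.
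\end{proof}

\section{Non-occurrence of the Lavrentiev phenomenon for (P$_b$)}

\subsection{The scalar case}

\begin{theorem}[\textbf{At most two exceptional points}]\label{thm:scalar}
Let $n=1$, and let $L$ be a non-negative Borel Lagrangian satisfying (R). Every point of $G(L)$ is the largest or the smallest element of $\mathcal R(L)$.
\end{theorem}

Remark~\ref{rem:two} shows that the number two is optimal. The proof rests on three lemmas, which will also serve in higher dimension. In these lemmas, \emph{we assume either that (B) holds, or that $n=1$ and (R) holds}.

\begin{lemma}\label{lem:connect}
For every $R>0$ there are $r,M>0$ and $\tau_0\in\,]0,1[$ with the following property. If $|x|\le R$, $0<\tau\le\tau_0$ and $|x'-x|\le r\tau$, then some arc $\gamma$ of duration $\tau$ joins $x$ to $x'$ with $|\gamma'|\le M$ and $L(\gamma,\gamma')\le M$ a.e.
\end{lemma}

\begin{proof}
Under (B), an affine arc will do. Under (R), choose $r>0$ and $M\ge2$ such that $r\le|\rho^\pm(z)|\le M$ and $L(z,\rho^\pm(z))\le M$ for $|z|\le R+1$. Put $\tau_0=1/M$. Starting from $x$, solve $\gamma'=\rho^+(\gamma)$ on $[0,s]$, and then $\gamma'=\rho^-(\gamma)$ on $[s,\tau]$. The solution stays in $[-R-1,R+1]$. Its final value is continuous in $s$. It is at most $x-r\tau$ for $s=0$ and at least $x+r\tau$ for $s=\tau$, so it equals $x'$ for some $s$.
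\end{proof}

The second lemma is a form of the slowing-down construction of \cite{ASC} and \cite{CM}.

\begin{lemma}\label{lem:slow}
Let $y$ be an arc of duration $T$ and finite energy, and let $\varepsilon>0$. There is a Lipschitz arc $\bar y$ with the same ends, with duration in $[T,T+\varepsilon]$, and with $F(\bar y)\le F(y)+\varepsilon$.
\end{lemma}

\begin{proof}
Take $r,M,\tau_0$ from Lemma~\ref{lem:connect}, with $R>\max|y|$. For $\lambda$ large, there is an open set $A\subset\,]0,T[$ such that $|y'|\le\lambda$ a.e. outside $A$ and
\[
\kappa:=\int_A\Big(1+\frac{|y'|}r\Big)\,dt\le\min\{\tau_0,\varepsilon,\varepsilon/M\}.
\]
Let $\varphi(t)=t+r^{-1}\int_{A\cap[0,t]}|y'|$. Its inverse is increasing and Lipschitz, so $w=y\circ\varphi^{-1}$ is an arc, with duration in $[T,T+\kappa]$. For a.e. $t\notin A$ we have $\varphi'(t)=1$ and $w'(\varphi(t))=y'(t)$.

The components $I_k$ of $\varphi(A)$ have total length $\kappa$, and the increment of $w$ over $I_k$ has norm at most $r|I_k|$. Lemma~\ref{lem:connect} gives arcs $\gamma_k$ on $\overline{I_k}$ with the same end values as $w$. Let $f=\gamma_k'$ on $I_k$ and $f=w'$ elsewhere. This function is essentially bounded, so $\bar y(t)=y(0)+\int_0^tf$ is Lipschitz. Since $\int_{I_k}(f-w')=0$ for all $k$, we have $\bar y=w$ outside $\varphi(A)$, and $\bar y=\gamma_k$ on $I_k$. Thus $F(\bar y)\le F(y)+M\kappa$.
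\end{proof}

\begin{lemma}\label{lem:early}
Let $R,r,M,\tau_0$ be as in Lemma~\ref{lem:connect}, and let $0<\tau\le\tau_0$. Suppose that an arc $y$ of duration $1-\tau$ joins $0$ to a point $z$ with $|z|\le R$. Then
\[
V_\infty(x)\le F(y)+M\tau\qquad\text{whenever }|x-z|<r\tau .
\]
\end{lemma}

\begin{proof}
We may assume $F(y)<+\infty$. Apply Lemma~\ref{lem:slow} with $\varepsilon$ so small that $|x-z|<r(\tau-\varepsilon)$. The arc $\bar y$ arrives at $z$ with a time between $\tau-\varepsilon$ and $\tau$ to spare. Use that time to go to $x$ by Lemma~\ref{lem:connect}. This gives $V_\infty(x)\le F(y)+\varepsilon+M\tau$, and we let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Suppose that $b\in\mathcal R(L)$ is neither the largest nor the smallest element. Let $y$ be a competitor for (P$_b$) of finite energy. It suffices to find arcs $y_k$ from $0$ to $b$, of durations $1-\tau_k$, such that
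\[
0<\tau_k\le1/k,\qquad\limsup_{k\to+\infty}F(y_k)\le F(y).
\]
Indeed, Lemma~\ref{lem:early} with $x=z=b$ then gives $V_\infty(b)\le F(y)$.

Suppose first that $y$ is not strictly monotone. Then it cannot be injective on every interval of length $1/k$. Hence $y(s)=y(t)$ for some $s<t\le s+1/k$. We obtain $y_k$ by deleting the part of $y$ between $s$ and $t$.

Suppose next that $y$ is strictly increasing; the decreasing case is symmetric. There is an arc $\tilde y$ of duration $1$ and finite energy with $\tilde y(0)=0$ and $\tilde y(1)>b>0$. It first reaches $b$ at a time $T<1$. Fix $\kappa>0$ with $T+\kappa F(\tilde y)<1$.

For $0\le i\le k$, let $t_i$ be the first time at which $\tilde y$ equals $y(i/k)$, so that $0=t_0<\dots<t_k=T$. Let $E_i$ be the energy of $\tilde y$ on $[t_{i-1},t_i]$. The $k$ numbers $t_i-t_{i-1}+\kappa E_i$ have sum less than $1$, so one of them is less than $1/k$. For that index, replace the part of $y$ on $[(i-1)/k,i/k]$ by the part of $\tilde y$ on $[t_{i-1},t_i]$. The time saved belongs to $]0,1/k]$, and the energy increases by at most $1/(\kappa k)$.
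\end{proof}

\begin{remark}
The value $+\infty$ cannot be avoided in Section 3. Under the assumptions of the lemmas, a real valued $L$ has $G(L)=\emptyset$. Indeed, let $y$ be a competitor of finite energy. The set $\{t:L(y,2y')\le N\}$ has positive measure for some $N$. Doubling the speed on a subset of measure $2\tau$ gives an arc of duration $1-\tau$ and energy at most $F(y)+N\tau$. We conclude by Lemma~\ref{lem:early}, letting $\tau\to0$.
\end{remark}

\subsection{The vectorial case}

\begin{theorem}[\textbf{Non-occurrence at almost every point}]\label{thm:null}
Let $n\ge2$, and let $L$ be a non-negative Borel Lagrangian satisfying (B). Then $G(L)$ is meager. If moreover $L(y,v)\ge\Theta(|v|)$ for a growth function satisfying (D), then $G(L)$ is Lebesgue negligible.
\end{theorem}

We split $G(L)$ into countably many sets whose points can be reached from the complement through twisted cusps. The growth of $L$ controls the width of these cusps. The principle that a divergence condition on such holes makes a set small is known from the work of Jones and Makarov \cite{JM}, from mean porosity \cite{KR}, and in particular from Nieminen's study of generalized John domains \cite{N}. We prove the version needed here directly, with a variant of the Marcinkiewicz integral \cite[Ch.~I, \S2]{St}.

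\begin{proof}
The set $G(L)$ is the union, over integers $R\ge1$ and rationals $\lambda$, of the sets
\[
E=\{b:\ |b|<R,\ V(b)<\lambda<V_\infty(b)\}.
\]
Fix a non-empty such set. Let $\delta(x)=\dist(x,E)$, and take $r,M$ from Lemma~\ref{lem:connect}.

Let $b\in E$, and let $y$ be a competitor for (P$_b$) with $F(y)<\lambda$. For small $\tau$ we have $|y(1-\tau)|\le R$ and $F(y)+M\tau<\lambda$. Lemma~\ref{lem:early} then shows that $V_\infty<\lambda$ on the open ball of center $y(1-\tau)$ and radius $r\tau$. Thus there is $\tau_1>0$ such that
\begin{equation}\label{eq:cusp}
\delta(y(1-\tau))\ge r\tau\qquad\text{for }0<\tau\le\tau_1 .
\end{equation}
Every point of $E$ is therefore a limit of points outside $\overline E$. Hence $E$ is nowhere dense, and $G(L)$ is meager.

\medskip\noindent
\emph{The width of the cusp.}
Assume now the growth bound. For $0<\rho<1$, define
\[
w(\rho)=\frac{r\rho}{2S(1/\rho)} .
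\]
The ratio $w(\rho)/\rho$ is non-decreasing. With $b$ and $y$ as above, decrease $\tau_1$ so that $\int_{1-\tau_1}^1\Theta(|y'|)\le1$. Put $\rho_b=\min\{1,r\tau_1\}$.

By \eqref{eq:cusp}, $|y(1-\tau_1)-b|\ge r\tau_1$. So for $0<\rho<\rho_b$ there is $\tau\in\,]0,\tau_1[$ such that $z=y(1-\tau)$ satisfies $|z-b|=\rho$. Jensen's inequality gives $\tau\Theta(\rho/\tau)\le1$, that is, $\Psi(\rho/\tau)\le1/\rho$. Hence $\rho/\tau\le S(1/\rho)$. Using \eqref{eq:cusp} again, we have found a point $z$ with
\begin{equation}\label{eq:z}
|z-b|=\rho,\qquad2w(\rho)\le\delta(z)\le\rho .
\end{equation}

\medskip\noindent
\emph{An integral that is finite almost everywhere.}
Set
\[
k(\rho,d)=\begin{cases}\rho^{-n}\big(w(\rho)/d\big)^{n-1}&\text{if }0<\rho<1\text{ and }w(\rho)\le d,\\0&\text{otherwise,}\end{cases}
\]
and define the Borel function
\[
\mathcal M(b)=\int_{\{|x|<R+1\}}k\big(|x-b|,\delta(x)\big)\,dx\qquad(b\in\R^n).
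\]
If $w(\rho_0)\le d$, then $w(\rho)/d\le\rho/\rho_0$ for $\rho\le\rho_0$. Therefore
\[
\int_0^{\rho_0}k(\rho,d)\,\rho^{n-1}\,d\rho\le\int_0^{\rho_0}\Big(\frac\rho{\rho_0}\Big)^{n-1}\frac{d\rho}\rho=\frac1{n-1}.
\]
Taking the supremum over such $\rho_0$, we get $\int_{\R^n}k(|x-b|,d)\,db\le C_n$ for every $d\ge0$. By Fubini's theorem, $\mathcal M$ is integrable, and so it is finite almost everywhere.

\medskip\noindent
\emph{The integral is infinite on $E$.}
Let $b\in E$ and $0<\rho<\rho_b$, and take $z$ as in \eqref{eq:z}. Since $\delta(z)\le\rho$, the spherical cap
\[
\{x:\ |x-b|=\rho,\ |x-z|\le\delta(z)/2\}
\]
has area at least $c_n\delta(z)^{n-1}$. On this cap we have $w(\rho)\le\delta(x)\le2\delta(z)$. Integration in polar coordinates around $b$ gives
\[
\mathcal M(b)\ge\frac{c_n}{2^{n-1}}\int_0^{\rho_b}\frac{w(\rho)^{n-1}}{\rho^n}\,d\rho
=c_n\Big(\frac r4\Big)^{n-1}\int_{1/\rho_b}^{+\infty}S(t)^{1-n}\,\frac{dt}t .
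\]
The last integral diverges by (D) and Lemma~\ref{lem:D}. Thus $E$ is contained in the negligible set $\{\mathcal M=+\infty\}$.
\end{proof}

\begin{corollary}[\textbf{The exact growth condition}]
Let $n\ge2$ and let $\Theta$ be a growth function. The following are equivalent:
\begin{enumerate}
\item $\Theta$ satisfies (D);
\item for every Borel Lagrangian $L(y,v)\ge\Theta(|v|)$ satisfying (B), there is no Lavrentiev phenomenon for (P$_b$) at almost every $b\in\R^n$.
\end{enumerate}
If $\Theta(s)=\exp(s^\alpha)$ for large $s$, with $\alpha>0$, these statements hold if and only if $\alpha\ge n-1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:null} shows that 1 implies 2. If 1 fails, Theorem~\ref{thm:example} provides a counterexample to 2. Finally, $\int^\infty s^{\alpha-n}\,ds$ diverges exactly when $\alpha\ge n-1$.
\end{proof}

By property 2 of Theorem~\ref{thm:example}, no growth function allows the conclusion to be strengthened to a bound less than $n$ on the Hausdorff dimension of $G(L)$.

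\end{document}
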